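# Contexts Have Unique Prime Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contexture theory of Zhai et al. identifies what many pretraining objectives compute: the top singular functions of the expectation operator between an input $X$ and a context variable $A$. It leaves open whether a context determines the factors of variation behind the data. We prove that it does. Suppose that $(X,A)$ has a density with respect to the product of its marginals, and that $X$ and $A$ have no nonconstant function in common. Once uninformative noise is discarded, the pair is a product of at most countably many independent, indecomposable pairs, its *primes*. The primes are unique, except that Gaussian primes of equal correlation can be rotated. The factors may be discrete or of any dimension, and the maps that mix them need only be measurable and injective. Uniqueness also holds without a density if the maximal correlation is below one, and it can fail when both conditions are dropped. The proof shows that the singular functions, after redundant ones are removed, are a linear mixture of features of single factors. We also prove that recovery is stable over all measurable encoders, and we give a version for factors with arbitrary statistical dependence.

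## 1 Introduction

Representation learning has two long-standing goals. One is to produce features that transfer to new tasks. The other is to recover the separate factors that generated the data, such as the identity, pose and lighting of an object [BCV13]. The contexture theory of Zhai et al. [ZYT+25] gives a general account of the first goal. Many objectives learn the top singular functions of the operator $g\mapsto\mathbb E[g(A)\mid X]$, and these functions are optimal for the tasks compatible with the context. But what do they reveal about the data? Do they contain its factors? Is there even a well-defined set of factors, or can two models explain the same pairs $(X,A)$ with unrelated latent variables?

Without a context, independent factors are far from unique [HP99, LBL+19]. With a context, positive answers are known for particular model classes. They typically assume scalar factors, smooth densities, a smooth mixing map and a nondegeneracy condition on derivatives. Such assumptions exclude tokens, masks and factors with several coupled coordinates. They also make it hard to tell how much of the identifiability is due to the context and how much to smoothness.

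We show that the context is enough. Our main result is the **unique factorization theorem** (Theorem 9). Every connected context with a density is, apart from noise, a product of independent **primes**, and the only ambiguity is a rotation of Gaussian primes with equal correlation. This includes every connected context with finite mutual information. No latent model is assumed, since the existence of the primes is part of the conclusion.

The proof goes through the contexture. In Section 3 we show that a singular function that involves several factors jointly is a function of singular functions with larger singular values. Removing such functions leaves a space in which every factorization is **linear**. In Section 4 we solve the linear problem, and we remove all spectral assumptions by taking a square root of the context.

Section 5 concerns robustness. Any encoder that is nearly sufficient and has nearly independent blocks nearly recovers the non-Gaussian primes, however irregular the encoder is. Moreover, if an augmentation perturbs the factors separately, then it determines them under every data distribution, again up to a Gaussian exception. This bears on the problem of distribution shift raised in [ZYT+25].

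### 1.1 Related Work

Linear independent component analysis (ICA) rests on the Darmois–Skitovich theorem [Dar53, Ski53, Com94]; see [For26] for a recent treatment. Gutch and Theis [GT12] proved that linear factorizations into independent subspaces are unique up to a Gaussian part. Our Lemma 6 is a Hilbert space form of their result and borrows their idea of studying the Hessian of the log characteristic function.

For nonlinear mixtures, the closest results use temporal dependence [HM17, HLL+21, SO23] and are surveyed in [HKM23]. For instance, [HLL+21, Theorem 2] assumes scalar sources with $C^2$ densities, a $C^2$ diffeomorphic mixing, and two conditions on mixed derivatives of the log density. That paper also handles additive observation noise, which we do not. Other results treat paired views under specific noise or sharing models [GRM+19, LPR+20, ZSS+21, MHS23], sometimes with dependent factors, or identify blocks from interventions with smooth encoders [AKD+26]. To our knowledge, none of them gives existence and uniqueness of a factorization for general joint distributions.

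Spectral approaches to nonlinear ICA use the fact that the eigenfunctions of a product are products of eigenfunctions [SC08, SZW14]. Discarding eigenfunctions that depend on earlier ones is also an established technique [SZW14, BM17, DTCK18]. Theorem 4 shows that this operation linearizes all factorizations at once, with no smoothness and with arbitrary multiplicities. The tensor structure of the expectation operator is classical [Wit75], as is the notion of common information [GK73].

Analogous uniqueness theorems hold for lattices [Kne54], graphs [McK71] and geodesic metric spaces [FL08]. Marton [Mar81] studied isomorphisms of i.i.d. pairs over finite alphabets. Our induction along the spectrum resembles Kneser's use of short vectors, and the passage from local to global in Theorem 14 follows a standard pattern for graph products.

## 2 Definitions and Examples

A context is the joint distribution $P^+$ of two variables $X$ and $A$ with values in standard Borel spaces. Its marginals are $P_X$ and $P_A$. The **expectation operator** $T:L^2(P_A)\to L^2(P_X)$ and its adjoint are
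$$Tg=\mathbb E[g(A)\mid X],\qquad T^*f=\mathbb E[f(X)\mid A].$$
We write $L^2_0$ for the real mean-zero functions. The norm $s_1$ of $T$ on $L^2_0$ is the **maximal correlation**. When $T$ is compact, its singular values on $L_0^2$ are $s_1\ge s_2\ge\cdots$. Following [ZYT+25], an encoder **learns the contexture** if it spans the top $d$ left singular functions.

Everything is understood modulo null sets. Two random variables are identified if each is a measurable function of the other, so a variable is the same thing as the $\sigma$-algebra it generates. For a set $V$ of variables, $\sigma(V)$ is the generated $\sigma$-algebra. Sets of variables are called independent if their $\sigma$-algebras are.

### 2.1 Contexts and Their Factors

**Definition 1.** A **factorization** of $P^+$ is a finite or countable family of pairs $C_i=(X_i,A_i)$ such that:

1. each $X_i$ is a function of $X$, and each $A_i$ is a function of $A$;
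2. the pairs $C_i$ are mutually independent;
3. $X$ is a function of $(X_i)_i$, and $A$ is a function of $(A_i)_i$.

We then call $P^+$ the product of the $C_i$. A **splitting** is a factorization into two pairs, and a **factor** is a member of a splitting. A pair is trivial if both of its variables are constant. A nontrivial pair is **prime** if each of its splittings has a trivial member.

Thus a factorization is a latent model $X=f(X_1,X_2,\dots)$, $A=g(A_1,A_2,\dots)$ with independent pairs and injective measurable maps $f,g$.

**Definition 2.** A context is

- **reduced** if the range of $T$ generates $\sigma(X)$ and the range of $T^*$ generates $\sigma(A)$;
- **connected** if $f(X)=g(A)$ almost surely only for constant $f$;
- **dominated** if $P^+$ has a density $k(x,a)$ with respect to $P_X\otimes P_A$.

Being reduced is a normalization. Replacing $X$ and $A$ by the $\sigma$-algebras generated by the two ranges gives a reduced context with the same singular functions for all nonzero singular values. It discards only the part of each variable that says nothing about the other. Every splitting of the original context induces a splitting of the reduced one (Lemma 15). We assume from now on that $X$ and $A$ are not independent, so that $s_1>0$.

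Every context with $s_1<1$ is connected. A context is dominated if $I(X;A)<\infty$, if either variable is discrete, or if $T$ is Hilbert–Schmidt. In a dominated context any common function of $X$ and $A$ is discrete, because its diagonal law must be dominated too. So every dominated context is a countable mixture of connected ones.

### 2.2 Examples of Primes

**Proposition 3** (Proof in Appendix A.1). *A reduced context is prime in each of the following cases.*

1. *$s_1<1$ is a simple singular value whose left singular function is injective.*
2. *$A$ equals $X$ with probability $p\in(0,1)$, independently of $X$, and is blank otherwise.*
3. *$X$ has a positive density on an interval, and $x\mapsto P^+(\cdot\mid x)$ is locally Lipschitz in total variation.*

Case 2 is a masked block of any type or dimension. Case 3 covers the usual scalar sources, such as a scalar observed with additive uniform, Laplace or Cauchy noise.

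Case 1 covers a noisy bit. It also covers a pair $(\xi,\zeta)$ of jointly normal standard variables with correlation $s\in(0,1)$, which we call a **Gaussian prime**. By Mehler's formula, its singular functions are the Hermite polynomials, with singular values $s^n$. Hence $s$ is determined by the prime, and so are its **normal coordinates** $(\xi,\zeta)$, up to a common sign.

## 3 Factors from the Contexture

In this section we assume $s_1<1$. Fix thresholds
$$s_1=r_0>r_1>r_2>\cdots\to0\qquad\text{with}\qquad r_n\ge s_1r_{n-1}.$$
Let $H_n\subset L_0^2(P_X)$ be the spectral subspace of $(TT^*)^{1/2}$ for the interval $(r_n,1]$, so $H_0=\{0\}$. Call $f\in H_n$ **redundant** if it is $\sigma(H_{n-1})$-measurable. Define the $n$-th **layer** $N_n$ as the orthogonal complement in $H_n$ of the redundant functions. The layers are mutually orthogonal, and their definition involves no factorization.

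**Theorem 4** (Linearization; proof in Appendix A.2). *Let $s_1<1$. For every $n\ge1$:*

1. *$N_1\oplus\cdots\oplus N_n$ generates the same $\sigma$-algebra as $H_n$.*
2. *For every factorization $(X_i,A_i)_i$ of $P^+$, we have $N_n=\bigoplus_i\big(N_n\cap L^2(X_i)\big)$.*

Suppose $T$ is compact. We may include every nonzero singular value among the thresholds. If $s_d>s_{d+1}$, an encoder that learns the contexture then spans some $H_n$. By part 1, pruning its redundant directions loses no information. By part 2, the pruned encoder is a linear mixture of features that each depend on a single factor.

For example, take $m$ uniform bits, each flipped independently with the same probability in $(0,1/2)$, and scramble both views by arbitrary bijections. The nonconstant singular functions are the $2^m-1$ parities. Pruning leaves exactly the span of the $m$ bits.

Let $N_X$ be the closed sum of the layers, and define $N_A$ in the same way from $T^*T$. Let $W$ be the closure of $N_X+N_A$ in $L_0^2(P^+)$. An orthogonal projection $Q$ on $W$ is **separating** if it preserves $N_X$ and $N_A$, and $QW$ is independent of $(I-Q)W$.

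**Corollary 5** (Proof in Appendix A.2). *Let $P^+$ be reduced with $s_1<1$. Its factors correspond bijectively to the separating projections. The factor $C$ corresponds to the restriction $Q$ of $\mathbb E[\,\cdot\mid C]$ to $W$, and $C=(\sigma(QN_X),\sigma(QN_A))$.*

So the search over all measurable factorizations is a problem of linear independent subspace analysis. If finitely many top singular functions determine $X$ and $A$, it is a finite-dimensional problem.

## 4 Uniqueness of the Factors

### 4.1 Comparing Two Splittings

We first treat the linear problem. A *Gaussian space* is a closed subspace of $L_0^2$ whose elements are all normal.

**Lemma 6** (Proof in Appendix B.1). *Let $W$ be a closed subspace of $L_0^2$ of a probability space. Let $Q_1+Q_2=I$ and $R_1+R_2=I$ be orthogonal projections on $W$. Suppose that $Q_1W$ is independent of $Q_2W$, and $R_1W$ is independent of $R_2W$. Put $W_{ij}=Q_iW\cap R_jW$, and let $G$ be the orthogonal complement of their sum. Then $G$ is a Gaussian space, and $W_{11},W_{12},W_{21},W_{22},G$ are mutually independent.*

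Call a pair Gaussian if its two variables consist of jointly normal coordinates. Outside a Gaussian factor, two splittings can only regroup the same pieces.

**Theorem 7** (Refinement; proof in Appendix B.2). *Let $P^+$ be reduced with $s_1<1$, and let $(C_1,C_2)$ and $(C_1',C_2')$ be splittings. Then $P^+$ has a factorization $C_{11},C_{12},C_{21},C_{22},\Gamma$, where $\Gamma$ is Gaussian and has two splittings $(\Gamma_1,\Gamma_2)$ and $(\Gamma_1',\Gamma_2')$ into Gaussian pairs, such that*
$$C_i=C_{i1}\times C_{i2}\times\Gamma_i,\qquad C_j'=C_{1j}\times C_{2j}\times\Gamma_j'.$$

### 4.2 Prime Factorization

A connected dominated context can have $s_1=1$, for example when rare extreme values are nearly shared by the two views. However, $\sqrt k$ is always square integrable. We use it, with a Perron–Frobenius change of measure, to pass to a context with a compact operator and $s_1<1$.

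**Lemma 8** (Square root of a context; proof in Appendix B.3). *Let $P^+$ be reduced, connected and dominated. There is a context $P^\sharp$ with the same null sets such that:*

1. *$P^\sharp$ is reduced, has a Hilbert–Schmidt expectation operator, and has maximal correlation below one.*
2. *$P^\sharp$ and $P^+$ have the same factorizations and the same prime factors.*
3. *A factor that is a Gaussian prime of correlation $r$ under $P^\sharp$ is a Gaussian prime of correlation $2r/(1+r^2)$ under $P^+$. Its normal coordinates change by a scalar that depends only on $r$.*

Given a factorization into primes, let $J_s$ index its Gaussian primes of correlation $s$, and let $(\xi_i,\zeta_i)$ be their normal coordinates. For $c\in\ell^2(J_s)$, write $\xi(c)=\sum_ic_i\xi_i$ and $\zeta(c)=\sum_ic_i\zeta_i$. A closed subspace $U\subset\ell^2(J_s)$ defines the pair $\Gamma(U)=\big((\xi(c))_{c\in U},(\zeta(c))_{c\in U}\big)$.

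**Theorem 9** (Unique factorization; proof in Appendix B.4). *Let $P^+$ be reduced, connected and dominated.*

1. *$P^+$ has a factorization $(C_i)_i$ into at most countably many primes.*
2. *For any such factorization, the factors of $P^+$ are exactly the pairs*
$$\prod_{i\in J}C_i\times\prod_s\Gamma(U_s),$$
*where $J$ indexes a set of non-Gaussian primes and each $U_s$ is a closed subspace of $\ell^2(J_s)$.*
3. *Any two prime factorizations have the same non-Gaussian primes. Their Gaussian primes differ by an orthogonal change of basis in each $\ell^2(J_s)$. In particular, the prime factorization is unique up to order if and only if no two Gaussian primes have the same correlation.*

*Parts 2 and 3 also hold for every prime factorization of a reduced context with $s_1<1$, whether or not it is dominated.*

In part 3, "the same" means that each variable is a function of its counterpart, which is stronger than having isomorphic laws. Part 2 applies to a learner that does not know the number or dimensions of the factors. Whatever independent blocks it finds, each non-Gaussian prime lies wholly in one of them.

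### 4.3 Necessity of the Hypotheses

Let $X=(X_1,X_2)$ be two uniform bits. Then $(X_1,X_2)$ and $(X_1,X_1\oplus X_2)$ give different prime factorizations, both when $A=X$ and when the bits are appended to another input as independent noise. So neither connectedness nor reducedness can be dropped. The remaining hypothesis is needed as well.

**Proposition 10** (Proof in Appendix B.5). *There is a reduced, connected context on the four-dimensional torus with two factorizations into two non-Gaussian primes that have no prime in common.*

By Theorem 9, this context is not dominated and has $s_1=1$.

## 5 Robustness of the Factors

### 5.1 Imperfect Encoders

Training gives at best an approximate factorization, and a large network has no useful modulus of continuity. We therefore want a guarantee that is uniform over all encoders.

Let $\Phi=(\Phi_1,\dots,\Phi_m)$ be a measurable function of $X$, and let $\Psi=(\Psi_1,\dots,\Psi_m)$ be a measurable function of $A$. The blocks may take values in any standard Borel spaces. Define the **deficit**
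$$\Delta(\Phi,\Psi)=\big[I(X;A)-I(\Phi;\Psi)\big]+\mathrm{TC}\big((\Phi_1,\Psi_1),\dots,(\Phi_m,\Psi_m)\big).$$
Here the total correlation $\mathrm{TC}$ is the KL divergence of a joint law from the product of its marginals. The first term is the information lost by encoding, and the second is the dependence between blocks. Both vanish for a factorization.

**Theorem 11** (Stability; proof in Appendix C.1). *Let $P^+$ be reduced with $I(X;A)<\infty$. Fix $m$, and suppose $\Delta(\Phi^n,\Psi^n)\to0$. Then there are a subsequence and a factorization $(X_j',A_j')_{j\le m}$ such that, along the subsequence,*
$$\mathbb E[f\mid\Phi_j^n]\to\mathbb E[f\mid X_j']\quad\text{in }L^2,\qquad\text{for all }f\in L^2(P_X),\ j\le m.$$

**Corollary 12.** *Suppose in addition that $P^+$ is connected. Let $(X_i,A_i)$ be a non-Gaussian prime factor, and let $\mathcal T\subset L_0^2(X_i)$ be a finite set of tasks. For every $\epsilon>0$ there is $\eta>0$ such that all encoders with $m$ blocks and $\Delta\le\eta$ have a block $j$ with*
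$$\|f-\mathbb E[f\mid\Phi_j]\|\le\epsilon\quad\text{and}\quad\|\mathbb E[f\mid\Phi_l]\|\le\epsilon\qquad\text{for all }f\in\mathcal T,\ l\ne j.$$

*Proof.* Otherwise there are counterexamples with $\Delta\to0$, to which Theorem 11 applies. By Theorem 9, $X_i$ is a function of one $X_j'$ and is independent of the others. So both inequalities eventually hold along the subsequence, a contradiction. ∎

### 5.2 Dependent Factors and Distribution Shift

Real factors are often correlated, and their correlations change between datasets. What stays fixed is the augmentation. We now drop $P_X$ and keep only the **channel** $K_x=P^+(\cdot\mid x)$, defined for all $x$ in a set $\mathcal X$. Inputs with the same $K_x$ are identified. Two channels on $\mathcal X$ are equivalent if each is obtained from the other by applying a Markov kernel to the output.

**Definition 13.** A **channel factorization** is a bijection $\mathcal X\cong\mathcal X_1\times\cdots\times\mathcal X_m$ under which $K$ is equivalent to a product channel $K^1_{x_1}\otimes\cdots\otimes K^m_{x_m}$. A channel with at least two inputs is prime if each of its factorizations into two has a one-point factor.

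All combinations of factor values must be valid inputs, but their probabilities are arbitrary. Define the Bhattacharyya divergence
$$\delta(x,y)=-\log\int\sqrt{dK_x\,dK_y}\in[0,\infty].$$
The channel is **connected** if the graph with edges $\{\delta(x,y)<\infty\}$ is connected. A **Gaussian line** is a sequence of inputs $(x^{(n)})_{n\in\mathbb Z}$ with $\delta(x^{(n)},x^{(l)})=c(n-l)^2$ for some $0<c<\infty$. These are exactly the divergences between the laws $\mathcal N(n\sqrt{8c},1)$.

**Theorem 14** (Proof in Appendix C.2). *Let $K$ be a connected channel with no Gaussian line. For any two factorizations $(x_1,x_2)$ and $(x_1',x_2')$, there is a factorization $(x_{11},x_{12},x_{21},x_{22})$ with $x_i=(x_{i1},x_{i2})$ and $x_j'=(x_{1j},x_{2j})$, up to relabeling. Consequently, a factorization of $K$ into finitely many primes is unique up to order and relabeling of each factor.*

There is no Gaussian line if $\mathcal X$ is finite, or if $\delta$ is bounded, as it is for independent masking of finitely many blocks. There is also none if $\mathcal X$ is compact and $K_x$ is continuous in total variation, because the points of a line are uniformly separated. Isotropic Gaussian noise on $\mathbb R^2$ shows that the exclusion cannot be dropped.

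A shift in $P_X$ changes the singular functions. Under the hypotheses of Theorem 14, it does not change the primes of the channel.

## 6 Conclusion

A connected context with a density has a canonical decomposition into independent factors. As in linear ICA, Gaussian rotations are the only ambiguity, although here the mixing is an arbitrary measurable injection. The contexture explains why: its non-redundant singular functions turn every nonlinear factorization into a linear one.

Three limitations suggest further work. First, the constant $\eta$ in Corollary 12 comes from compactness. We do not know a rate, or whether $\eta$ can be independent of the other factors under a uniform bound on $s_1$. Second, factors whose perturbations interact generally merge into one prime, and our results do not describe causal structure inside a prime. Third, our results concern population distributions. They do not bound the samples or the computation needed to find the primes.

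## A Proofs for Sections 2 and 3

**Lemma 15.** *Let $(C_1,C_2)$ be a splitting, with expectation operators $T_1,T_2$.*

1. *$L^2(P_X)=L^2(X_1)\otimes L^2(X_2)$, likewise for $A$, and $T=T_1\otimes T_2$.*
2. *If $\mathcal B_j\subset\sigma(X_j)$ and $f_j\in L^2(X_j)$, then $\mathbb E[f_1f_2\mid\mathcal B_1\vee\mathcal B_2]=\mathbb E[f_1\mid\mathcal B_1]\,\mathbb E[f_2\mid\mathcal B_2]$. Hence $\mathcal B_1\vee\mathcal B_2=\sigma(X)$ implies $\mathcal B_j=\sigma(X_j)$.*
3. *$\sigma(\operatorname{ran}T)=\sigma(\operatorname{ran}T_1)\vee\sigma(\operatorname{ran}T_2)$. Hence the factors of a reduced context are reduced.*

*Proof.* The identities in parts 1 and 2 follow from independence by testing against products, which span a dense subspace. Taking $f_2=1$ or $f_1=1$ gives the last claim of part 2. Part 3 follows from $T(g_1g_2)=(T_1g_1)(T_2g_2)$, $T_j1=1$ and part 2. ∎

Factors also inherit being connected, being dominated, and any upper bound on $s_1$. In a reduced pair, if one variable is constant then so is the other.

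### A.1 Proof of Proposition 3

Suppose there is a splitting into two nontrivial factors. Then $X_1$ and $X_2$ are both nonconstant, and
$$L_0^2(P_X)=L_0^2(X_1)\oplus L_0^2(X_2)\oplus\big(L_0^2(X_1)\otimes L_0^2(X_2)\big),\tag{1}$$
with each summand invariant under $TT^*$.

*Case 1.* On the third summand, $(TT^*)^{1/2}$ has norm at most $s_1^2<s_1$. So the top singular function, being simple, lies in one of the first two summands, say the first. It is injective, so $X_2$ is a function of $X_1$. By independence, $X_2$ is constant, a contradiction.

*Case 2.* Here $TT^*=pI$ on $L_0^2$. It is therefore $pI$ on the first two summands and $p^2I$ on the third, a contradiction.

*Case 3.* Choose bounded functions $g_j(A_j)$ such that $f_j=Tg_j$ is nonconstant. Each $f_j$ is locally Lipschitz, so $f_j'\ne0$ on a set of positive measure. By the area formula, the law of $f_j(X)$ has a nonzero absolutely continuous part. Since $f_1(X)$ and $f_2(X)$ are independent, their joint law has a nonzero absolutely continuous part in $\mathbb R^2$. But it is carried by a locally Lipschitz curve, which has area zero. ∎

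### A.2 Proofs of Theorem 4 and Corollary 5

Part 1 follows by induction, because every element of $H_n$ is the sum of an element of $N_n$ and a $\sigma(H_{n-1})$-measurable function.

For part 2, first consider a splitting. Put $S_j=(T_jT_j^*)^{1/2}$, so that $(TT^*)^{1/2}=S_1\otimes S_2$. Decomposition (1) gives
$$H_n=H_n^1\oplus H_n^2\oplus M_n,$$
where $H_n^j\subset L_0^2(X_j)$ is the spectral subspace of $S_j$ for $(r_n,1]$.

On the third summand of (1), the commuting operators $S_1\otimes I$ and $I\otimes S_2$ have spectra in $[0,s_1]$. The space $M_n$ is their joint spectral subspace for $\{(\alpha,\beta):\alpha\beta>r_n\}$. Since $r_n\ge s_1r_{n-1}$, this condition forces $\alpha,\beta>r_{n-1}$. Hence
$$M_n\subset H_{n-1}^1\otimes H_{n-1}^2.$$
In particular, every element of $M_n$ is redundant, and $\sigma(H_n)=\sigma(H_n^1)\vee\sigma(H_n^2)$ for all $n\ge0$.

Let $f=f_1+f_2+h\in H_n$, with $f_j\in H_n^j$ and $h\in M_n$. By Lemma 15,
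$$\mathbb E[f\mid\sigma(H_{n-1})]=\mathbb E[f_1\mid\sigma(H_{n-1}^1)]+\mathbb E[f_2\mid\sigma(H_{n-1}^2)]+h.$$
Comparing components in (1), $f$ is redundant exactly when $f_1$ and $f_2$ are. So the redundant subspace has the form $D^1\oplus D^2\oplus M_n$ with $D^j\subset H_n^j$, and
$$N_n=(H_n^1\ominus D^1)\oplus(H_n^2\ominus D^2).$$

For a general factorization, apply this to each $C_i$ and the product of the remaining pairs. The spaces $N_n\cap L^2(X_i)$ are mutually orthogonal. An element of $N_n$ orthogonal to all of them is, for every $i$, a function of $(X_j)_{j\ne i}$. It is therefore a tail function, and it vanishes by Kolmogorov's zero–one law. This proves Theorem 4.

For the corollary, part 1 and reducedness give $\sigma(N_X)=\sigma(X)$ and $\sigma(N_A)=\sigma(A)$. Let $(C_1,C_2)$ be a splitting. By part 2, each $w\in N_X$ is $w_1+w_2$ with $w_j\in N_X\cap L^2(X_j)$, and independence gives $\mathbb E[w\mid C_j]=w_j$. The same holds on $N_A$. Thus $\mathbb E[\,\cdot\mid C_1]$ restricts to a separating projection $Q$. By Lemma 15(2), $QN_X$ generates $\sigma(X_1)$ and $QN_A$ generates $\sigma(A_1)$.

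Conversely, if $Q$ is separating, the pairs generated by $Q$ and by $I-Q$ are independent and together generate $X$ and $A$. They form a splitting whose projection is $Q$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 6

Put $W_0=\bigoplus_{i,j}W_{ij}$. The four spaces $W_{ij}$ are mutually independent: the $Q_i$ separate the two values of $i$, and for each $i$ the $R_j$ separate the two values of $j$.

**Step 1: generators of $G$.** Suppose $Q_2R_1Q_1w=0$. Then $R_1Q_1w\in W_{11}$ and $Q_1w-R_1Q_1w\in W_{12}$, so $Q_1w\in W_0$. Likewise, $Q_1R_1Q_2w=0$ implies $Q_2w\in W_0$. Both operators vanish on $W_0$, so $W_0$ is their common kernel. They are adjoint to each other, so $G$ is the closed span of their ranges.

**Step 2: tilted covariances.** Let $\varphi(w)=\mathbb E e^{\mathrm iw}$. When $\varphi(w)\ne0$, define for $u,v\in W$
$$m_w(u)=\frac{\mathbb E[ue^{\mathrm iw}]}{\varphi(w)},\qquad B_w(u,v)=\frac{\mathbb E[uve^{\mathrm iw}]}{\varphi(w)}-m_w(u)m_w(v).$$
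These are a bounded linear form and a bounded symmetric bilinear form, and $B_0$ is the inner product.

Independence gives $\varphi(w)=\varphi(Q_1w)\varphi(Q_2w)$, so both factors are nonzero. It also shows that $B_w(Q_1u,Q_2v)=0$, and that on $Q_iW$ the forms $m_w,B_w$ agree with $m_{Q_iw},B_{Q_iw}$. Therefore
$$B_w(Q_iu,v)=B_w(u,Q_iv)=B_{Q_iw}(Q_iu,v),\tag{2}$$
$$m_w=m_{Q_1w}+m_{Q_2w},\qquad m_{Q_iw}=0\ \text{ on }(I-Q_i)W.\tag{3}$$
The same identities hold for the $R_j$. Applying (2) repeatedly, and using $Q_2Q_1w=0$,
$$B_w(Q_1R_1Q_2u,v)=B_{Q_1w}(Q_1R_1Q_2u,v)=B_{Q_1w}(Q_2u,R_1Q_1v)=B_0(Q_2u,R_1Q_1v).$$
The last term is $\langle Q_1R_1Q_2u,v\rangle$. The same computation applies to $Q_2R_1Q_1$. By Step 1,
$$B_w(g,v)=\langle g,v\rangle\qquad\text{whenever }g\in G,\ v\in W,\ \varphi(w)\ne0.\tag{4}$$

**Step 3: integration.** Fix $w\in W_0$ and $g\in G$. The function $h(t)=\varphi(w+tg)$ is $C^2$. Wherever $h\ne0$, (4) gives $(h'/h)'=-\|g\|^2$. So on any maximal interval where $h\ne0$,
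$$h(t)=c\exp\big(bt-\|g\|^2t^2/2\big)$$
with $c\ne0$. This cannot tend to zero at a finite endpoint. Hence $h$ either vanishes identically or has this form on all of $\mathbb R$.

In the second case, $b=\mathrm i\,m_w(g)$. Write $w=\sum w_{ij}$ with $w_{ij}\in W_{ij}$. By (3), $m_w=\sum m_{w_{ij}}$, and $m_{w_{ij}}$ vanishes on $(I-Q_i)W+(I-R_j)W$. The closure of this sum is $W_{ij}^\perp$, which contains $G$. So $b=0$.

In both cases, $\varphi(w+g)=\varphi(w)e^{-\|g\|^2/2}$. As this holds for all $w\in W_0$ and $g\in G$, the space $G$ is Gaussian and independent of $W_0$. ∎

### B.2 Proof of Theorem 7

Let $Q_i$ and $R_j$ be the separating projections of $C_i$ and $C_j'$, and apply Lemma 6. These projections preserve $W_0$, and hence $G$. Thus
$$Q_iW=W_{i1}\oplus W_{i2}\oplus Q_iG,\qquad R_jW=W_{1j}\oplus W_{2j}\oplus R_jG.\tag{5}$$

Let $\Pi_X,\Pi_A$ be the orthogonal projections of $W$ onto $N_X,N_A$. They commute with every separating projection, so they preserve $G$ and each subspace in (5). The projections onto these subspaces therefore preserve $N_X$ and $N_A$.

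By Lemma 6, the four $W_{ij}$ together with $Q_1G,Q_2G$ are mutually independent. The same holds with $R_1G,R_2G$. So all these projections are separating. Corollary 5 turns $W_{ij},G,Q_iG,R_jG$ into factors $C_{ij},\Gamma,\Gamma_i,\Gamma_j'$, and (5) gives the claim. ∎

### B.3 Proof of Lemma 8

Let $M:L^2(P_A)\to L^2(P_X)$ be the integral operator with kernel $\sqrt k$. It is Hilbert–Schmidt because $k$ integrates to one. Put $\lambda=\|M\|>0$.

**The top singular value is simple.** Let $f,g$ be unit vectors with $\langle f,Mg\rangle=\lambda$. The kernel is nonnegative, so $|f|,|g|$ also attain the maximum. It follows that $f(X)g(A)\ge0$ almost surely under $P^+$, and that
$$M|g|=\lambda|f|,\qquad M^*|f|=\lambda|g|.$$
These equations show that, almost surely, $f(X)=0$ if and only if $g(A)=0$. Thus $\operatorname{sign}f(X)=\operatorname{sign}g(A)$ almost surely, and by connectedness this sign is a nonzero constant. Two such functions $f$ cannot be orthogonal. So $\lambda$ is simple, with strictly positive unit singular functions $u$ and $v$.

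**Construction.** Define
$$dP^\sharp=\lambda^{-1}u(x)v(a)\sqrt{k(x,a)}\;dP_X\,dP_A.$$
This is a probability measure with the same null sets as $P^+$. Its marginals are $P_X^\sharp=u^2P_X$ and $P_A^\sharp=v^2P_A$. Its density with respect to their product is $k^\sharp=\sqrt k/(\lambda uv)$. Substitution gives the inversion formula
$$dP^+=\lambda^2k^\sharp\,dP^\sharp=\lambda^2(k^\sharp)^2\,dP_X^\sharp\,dP_A^\sharp.\tag{6}$$

**Part 1.** The expectation operator is $T^\sharp g=M(vg)/(\lambda u)$, which is unitarily equivalent to $M/\lambda$. It is Hilbert–Schmidt and its singular value $1$ is simple, so the maximal correlation is below one.

By the singular value expansion, $k^\sharp(x,a)$ depends on $x$ only through $\sigma(\operatorname{ran}T^\sharp)$. By (6), so does $P^+(\cdot\mid x)$. Hence $\sigma(X)=\sigma(\operatorname{ran}T)\subset\sigma(\operatorname{ran}T^\sharp)$. The same argument applies to $A$, so $P^\sharp$ is reduced.

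**Part 2.** For a splitting of $P^+$ we have $k=k_1k_2$ and $M=M_1\otimes M_2$. By simplicity, $u=u_1u_2$ and $v=v_1v_2$, so $P^\sharp$ is a product too. For a splitting of $P^\sharp$ we have $k^\sharp=k_1^\sharp k_2^\sharp$, so $P^+$ is a product by (6).

A countable family is mutually independent exactly when each member is independent of all the others jointly. So the two contexts have the same factorizations. Splitting a factor amounts to factorizing the whole context into three, so they also have the same prime factors.

**Part 3.** By (6), the law of a factor under $P^+$ is proportional to $k_1^\sharp P_1^\sharp$. If $P_1^\sharp$ is standard bivariate normal with correlation $r$, this law has Lebesgue density proportional to
$$\exp\left(-\frac{(1+r^2)(\xi^2+\zeta^2)-4r\xi\zeta}{2(1-r^2)}\right).$$
It is centered normal, with variances $(1+r^2)/(1-r^2)$ and correlation $2r/(1+r^2)$. ∎

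### B.4 Proof of Theorem 9

We first assume that $P^+$ is reduced with $s_1<1$, and use Corollary 5 throughout.

**Existence when $T$ is compact.** List the layers of both variables as $L_1,L_2,\dots$. They are finite-dimensional, their span is dense in $W$, and by Theorem 4 each separating projection preserves each of them. A diagonal argument shows that every sequence of separating projections has a strongly convergent subsequence. The limit is an orthogonal projection preserving $N_X$ and $N_A$. It is separating, because independence is equivalent to the identity $\varphi(w)=\varphi(Qw)\varphi(w-Qw)$ on $W$, which passes to the limit.

Fix an orthonormal basis $(w_j)$ of $W$, and put $\tau(Q)=\sum_j2^{-j}\|Qw_j\|^2$. This function is strongly continuous, additive on orthogonal sums, and positive on nonzero projections.

Let $R\ne0$ be separating, and let $l$ be the first index with $RL_l\ne0$. Choose $Q$ to minimize $\tau$ among the separating projections with $Q\le R$ and $QL_l\ne0$. A minimizer exists because the rank on $L_l$ is continuous.

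The factor of $Q$ is prime. Otherwise Theorem 4 gives $Q=Q'+Q''$ with nonzero separating summands. One of them is nonzero on $L_l$ and has smaller $\tau$.

The spaces $QW$, $(R-Q)W$ and $(I-R)W$ are mutually independent, so $R-Q$ is separating. Start from $R=I$ and repeat the construction with $R-Q$ in place of $R$. Each layer is exhausted after finitely many steps, so the resulting projections sum to $I$. They give a factorization into primes.

**Description of all factors.** Compactness is no longer needed. Let $(C_i)$ be a prime factorization, and let $W_i$ be the range of the projection of $C_i$. Then $W=\bigoplus_iW_i$ by Theorem 4. Let $R$ be the projection of an arbitrary factor.

Apply (5) to $C_i$ and this factor. Since $C_i$ is prime, only one of the three summands of $W_i$ is nonzero. So for each $i$,
$$W_i\subset RW,\quad\text{or}\quad W_i\subset(I-R)W,\quad\text{or}\quad W_i\text{ is a Gaussian space}.\tag{7}$$

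Suppose $W_i$ is Gaussian, and put $E=W_i\cap N_X$. Let $E'\ne\{0\}$ be a closed subspace of $E$ invariant under the self-adjoint operator $\Pi_X\Pi_A|_E$. The closure of $E'+\Pi_AE'$ is invariant under $\Pi_X$ and $\Pi_A$. Orthogonal subspaces of a Gaussian space are independent, so this closure defines a factor of $C_i$. By primality it equals $W_i$. It is orthogonal to $E\ominus E'$, so $E'=E$.

By the spectral theorem, $E$ is then one-dimensional, spanned by a unit vector $\xi_i$. Hence $W_i$ is spanned by $\xi_i$ and $\Pi_A\xi_i$. The latter is nonzero because $C_i$ is reduced. So $C_i$ is a Gaussian prime of some correlation $s$, and $W_i$ is spanned by its normal coordinates, with
$$\Pi_A\xi_i=s\zeta_i,\qquad\Pi_X\zeta_i=s\xi_i.$$

By (7), $R$ preserves the sum of the Gaussian spaces $W_i$. It commutes with $\Pi_X\Pi_A$, which multiplies $\xi_i$ by $s^2$. So for each $s$, it preserves the closed span of those $\xi_i$ with correlation $s$, and acts on it as an orthogonal projection. It commutes with $\Pi_A$, so it acts by the same projection on the corresponding $\zeta_i$.

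Every other prime lies wholly in the factor or wholly in its complement. The factor is generated by $RN_X$ and $RN_A$, so it has the form in part 2. (A Gaussian prime included whole contributes a coordinate axis to $U_s$.) Conversely, each pair of that form is a factor. Its complement consists of the remaining non-Gaussian primes and the pairs $\Gamma(U_s^\perp)$.

**The dominated case.** Let $P^+$ be reduced, connected and dominated. Both arguments above apply to $P^\sharp$. By Lemma 8, the resulting primes are primes of $P^+$, and every factor has the form in part 2 under $P^+$ as well. The converse in part 2 is proved as before.

**Uniqueness.** By part 2, the prime factors of $P^+$ are the non-Gaussian $C_i$ and the pairs $\Gamma(U)$ for lines $U$. Two lines in $\ell^2(J_s)$ give independent pairs exactly when they are orthogonal. To generate $X$, a prime factorization must contain every non-Gaussian $C_i$ and a complete orthogonal system of lines in each $\ell^2(J_s)$. Every such choice is a factorization. This proves part 3. ∎

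### B.5 Proof of Proposition 10

Let $X_1,X_2$ be independent and uniform on $(\mathbb R/2\pi\mathbb Z)^2$. Let $A_j=X_j+\gamma_j\,(1,\sqrt2)$, where $\gamma_1,\gamma_2$ are independent centered normal variables with variances $2$ and $2\sqrt2$.

Index the characters of the two-dimensional torus by $\Lambda=\mathbb Z[\sqrt2]$, with $m+n\sqrt2$ corresponding to $e^{\mathrm i(m\theta_1+n\theta_2)}$. The characters $e_{p,q}$ of the four-dimensional torus are then indexed by $\Lambda^2$, and
$$Te_{p,q}=e^{-F(p,q)}e_{p,q},\qquad F(p,q)=p^2+\sqrt2\,q^2.$$
The multipliers lie in $(0,1)$ except at the origin. So the context is reduced and connected.

The vectors $(1,1)$ and $(-\sqrt2,1)$ are orthogonal for $F$. Their determinant $1+\sqrt2$ is a unit of $\Lambda$. Hence
$$\Lambda^2=\Lambda(1,0)\oplus\Lambda(0,1)=\Lambda(1,1)\oplus\Lambda(-\sqrt2,1).$$
The Fourier coefficients of $P^+$ factorize along either decomposition, so each gives a splitting. The four subgroups intersect pairwise in $\{0\}$, so the four factors are distinct.

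In each factor, $TT^*$ has eigenvalues $e^{-cp^2}$, $p\in\Lambda$, for some $c>0$. Each eigenspace consists of the sinusoids with frequencies $\pm p$. If the factor split nontrivially, its two parts would contain eigenfunctions with frequencies $p,q>0$. Their product would have eigenvalue $e^{-c(p^2+q^2)}$. But the product contains the frequency $p+q$, and $(p+q)^2\ne p^2+q^2$. So each factor is prime.

Finally, $\Lambda$ is dense in $\mathbb R$, so each factor has maximal correlation one and is not a Gaussian prime. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 11

Write $\Delta_n$ for the deficit, and suppress the index $n$ on the encoders. The chain rule and data processing give
$$I(X;\Psi_j\mid\Phi_j)\le I(X;\Psi\mid\Phi)+I\big(\Phi_{-j};(\Phi_j,\Psi_j)\big)\le\Delta_n,\tag{8}$$
where $\Phi_{-j}$ denotes the other blocks. Symmetrically, $I(A;\Phi_j\mid\Psi_j)\le\Delta_n$. Computing the total correlation of all $2m$ blocks in two ways gives
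$$I(\Phi;\Psi)+\mathrm{TC}(\Phi)+\mathrm{TC}(\Psi)=\sum_jI(\Phi_j;\Psi_j)+\mathrm{TC}\big((\Phi_j,\Psi_j)_j\big).$$
Therefore
$$\sum_jI(\Phi_j;\Psi_j)\ge I(X;A)-\Delta_n.\tag{9}$$

**Step 1: compactness.** Fix $j$. Let $Q_n=\mathbb E[\,\cdot\mid\Phi_j^n]$ on $L^2(P_X)$ and $R_n=\mathbb E[\,\cdot\mid\Psi_j^n]$ on $L^2(P_A)$. Pinsker's inequality and (8) give
$$\|(I-Q_n)TR_ng\|\le\sqrt{2\Delta_n}\,\|g\|_\infty,\qquad\|(I-R_n)T^*Q_nf\|\le\sqrt{2\Delta_n}\,\|f\|_\infty.$$
Let $|g|\le1$ and $h=Q_nT(I-R_n)g$. Then $|h|\le2$, so
$$\|h\|^2=\langle g,(I-R_n)T^*Q_nh\rangle\le2\sqrt{2\Delta_n}.$$
It follows that $Q_nTg-TR_ng\to0$ in $L^2$.

The sequence $R_ng$ has a weak-$*$ convergent subsequence in $L^\infty$. The context is dominated, so $k(x,\cdot)\in L^1(P_A)$ for almost every $x$. Along that subsequence, $TR_ng$ therefore converges almost everywhere and boundedly, and so $Q_nTg$ converges in $L^2$.

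Diagonalize over countable dense sets of bounded functions and over $j$. We may then assume that $Q_n$ converges strongly on $\operatorname{ran}T$, and likewise that $R_n$ converges strongly on $\operatorname{ran}T^*$.

**Step 2: the limiting blocks.** Let $V=\{f:\|Q_nf-f\|\to0\}$. This is a closed subspace that contains the constants and is closed under $f\mapsto|f|$. Hence $V=L^2(X_j')$ for some function $X_j'$ of $X$. Put $Q=\mathbb E[\,\cdot\mid X_j']$.

If $Q_nf\to f^*$, then $f^*\in V$. Moreover, $\langle f^*,h\rangle=\lim\langle f,Q_nh\rangle=\langle f,h\rangle$ for all $h\in V$. So $f^*=Qf$. Define $A_j'$ and $R$ from $R_n$ in the same way.

Bounded functions of $X_j'$ and $A_j'$ are $L^2$ limits of uniformly bounded functions of $\Phi_j^n$ and $\Psi_j^n$. The total correlation tends to zero. By Pinsker's inequality, the pairs $(X_j',A_j')$ are mutually independent.

**Step 3: no information is lost.** Average $k(x,\cdot)$ over the cells $D$ of finer and finer finite partitions of the context space. This approximates $k$ in $L^1(P_X\otimes P_A)$ by the sums
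$$\sum_D(T1_D)(x)\,1_D(a)/P_A(D).$$
Conditional expectations are $L^1$ contractions, so Steps 1 and 2 give $(Q_n\otimes I)k\to(Q\otimes I)k$ in $L^1$. Likewise $(I\otimes R_n)k\to(I\otimes R)k$. Operators on different coordinates commute, so
$$k_n:=(Q_n\otimes R_n)k\to(Q\otimes R)k\quad\text{in }L^1.$$
These are the density ratios of $(\Phi_j^n,\Psi_j^n)$ and of $(X_j',A_j')$. Jensen's inequality gives
$$-1/e\le k_n\log k_n\le(Q_n\otimes R_n)(k\log k).$$
The right side is uniformly integrable, so $I(\Phi_j^n;\Psi_j^n)\to I(X_j';A_j')$.

Put $X'=(X_j')_j$ and $A'=(A_j')_j$. By independence and (9),
$$I(X';A')=\sum_jI(X_j';A_j')\ge I(X;A).$$
Thus Jensen's inequality is an equality for the strictly convex function $t\log t$, and $k$ is a function of $(X',A')$. The ranges of $T$ and $T^*$ then consist of functions of $X'$ and $A'$. The context is reduced, so $(X_j',A_j')_j$ is a factorization.

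**Step 4: convergence on all functions.** It suffices to consider $f=f'f''$, where $f'$ is a bounded function of $X_j'$ and $f''$ is a product of bounded functions of the other $X_l'$. Since $Q_nf'\to f'$, we have $Q_n(f'f'')-f'Q_nf''\to0$.

The function $f''$ is an $L^2$ limit of uniformly bounded functions of $\Phi_{-j}^n$, and $I(\Phi_j^n;\Phi_{-j}^n)\le\Delta_n$. By Pinsker's inequality, $Q_nf''\to\mathbb Ef''$. Hence $Q_nf\to f'\,\mathbb Ef''=Qf$. ∎

### C.2 Proof of Theorem 14

The Bhattacharyya coefficient is invariant under equivalence of channels, by data processing, and it is multiplicative on products. Hence
$$\delta(x,y)=\delta_1(x_1,y_1)+\delta_2(x_2,y_2)=\delta_1'(x_1',y_1')+\delta_2'(x_2',y_2').$$
Also, $\delta$ is symmetric and vanishes only on the diagonal. Let $x\circ y$ be the input with coordinates $(x_1,y_2)$, and let $x*y$ be the input with primed coordinates $(x_1',y_2')$.

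**Step 1: linearization on a clique.** A clique is a set on which $\delta$ is finite. By additivity, if $S$ is a clique then so are $S\circ S$ and $S*S$, and both contain $S$. Every clique lies in a maximal one, which is therefore closed under both operations.

Fix a maximal clique $S$ and a point $o\in S$. In the space of real functions on $S$ modulo constants, put
$$e(x)=\delta(x,\cdot)-\delta(o,\cdot).$$
For $F=e(x)-e(y)$ we have
$$F(y)-F(x)=2\delta(x,y),\tag{10}$$
so $e$ is injective.

Define linear idempotents by $(QF)(z)=F(z\circ o)$ and $(RF)(z)=F(z*o)$. Write $\bar Q=I-Q$ and $\bar R=I-R$. Additivity gives
$$e(x\circ y)=Qe(x)+\bar Qe(y),\qquad e(x*y)=Re(x)+\bar Re(y).$$
So $e(S)$ contains $0$ and is closed under these two operations. In particular, $Q$ and $R$ preserve its span. Moreover, $x_2=y_2$ if and only if $\bar Q(e(x)-e(y))=0$.

**Step 2: $Q$ and $R$ commute on the span of $e(S)$.** Let $v,w\in e(S)$. Then $e(S)$ contains
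$$R(Qv+\bar Qw)+\bar RQv=Qv+R\bar Qw.$$
It therefore also contains
$$Q(Qv+R\bar Qw)+\bar Qv=v+t,\qquad t=QR\bar Qw.$$
Exchanging $R$ and $\bar R$ shows that it contains $v-t$. Since $v$ was arbitrary, there are inputs $x^{(n)}$ with $e(x^{(n)})=v+nt$ for all $n\in\mathbb Z$.

By (10),
$$2\delta(x^{(n)},x^{(l)})=(n-l)\big(t(x^{(l)})-t(x^{(n)})\big).$$
Since $t=e(x^{(1)})-e(x^{(0)})$ and $\delta$ is symmetric,
$$t(x^{(l)})-t(x^{(n)})=(l-n)\big(t(x^{(1)})-t(x^{(0)})\big).$$
Together these give $\delta(x^{(n)},x^{(l)})=(n-l)^2\,\delta(x^{(1)},x^{(0)})$. If $t\ne0$, this is a Gaussian line.

So $QR\bar Q=0$ on the span of $e(S)$, and by symmetry $\bar QRQ=0$. Thus $QR=QRQ=RQ$ there. Consequently, for any three points $p,q,z$ of a clique,
$$p_2=q_2\quad\Longrightarrow\quad(p*z)_2=(q*z)_2.\tag{11}$$
Indeed, $\bar Q\big(e(p*z)-e(q*z)\big)=\bar QR\big(e(p)-e(q)\big)=R\bar Q\big(e(p)-e(q)\big)=0$.

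**Step 3: (11) holds for all inputs.** First let $p_2=q_2$ and $\delta(p,q)<\infty$. Let $Z$ be the set of $z$ with $(p*z)_2=(q*z)_2$. It contains $p$ by (11).

Suppose $z\in Z$ and $\delta(z,y)<\infty$. The points $p*z$, $q*z$ and $p*y$ form a clique. Applying (11) to them gives $(p*y)_2=(q*y)_2$, so $y\in Z$. By connectedness, $Z=\mathcal X$.

Now take any $p,q$ with $p_2=q_2$. Join them by a path and replace each vertex $y$ by $y\circ p$. This gives a path from $p$ to $q$ along which the second coordinate is constant. Applying the previous case to each edge proves (11) in general.

The roles of the two coordinates in either factorization are symmetric. So $(x*y)_i$ depends only on $(x_i,y_i)$, for $i=1,2$.

**Step 4: the refinement.** Fix $o\in\mathcal X$. By Step 3, the fiber $\{x:x_2=o_2\}$ is closed under $*$. In primed coordinates it is therefore a rectangle $\mathcal X_{11}\times\mathcal X_{12}$. The restriction of $K$ to this fiber is equivalent to $K^1$. It is also equivalent to the product of the two primed channels restricted to $\mathcal X_{11}$ and $\mathcal X_{12}$.

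Likewise, the fiber $\{x:x_1=o_1\}$ factorizes $K^2$. So
$$x_{1j}=(x\circ o)_j',\qquad x_{2j}=(o\circ x)_j'$$
defines a channel factorization with $x_i=(x_{i1},x_{i2})$.

The coordinate $x_1'$ carries the same information as $x*o$, and hence as the pair $\big((x*o)\circ o,\ o\circ(x*o)\big)$. By Step 3, this pair equals $\big((x\circ o)*o,\ (o\circ x)*o\big)$, which carries the same information as $(x_{11},x_{21})$. The argument for $x_2'$ is symmetric.

**Step 5: uniqueness.** Take two factorizations into finitely many primes, and let $y$ be a coordinate of the second. Compare $(y,\text{rest})$ with $(x_i,\text{rest})$ for each coordinate $x_i$ of the first. By the refinement and primality, $x_i$ is a function of $y$ or a function of the remaining coordinates of the second factorization.

The second alternative cannot hold for all $i$, because the $x_i$ determine $y$. So some $x_i$ is a function of $y$. In the refinement it is then a nontrivial channel factor of $y$, and since $y$ is prime, $y$ equals $x_i$ up to relabeling. Exchanging the two factorizations shows that this matching is a bijection. ∎
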